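# Newton Steps and Higher-Order Rates from a Depth-Independent Number of Back-Propagations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many calls to automatic differentiation a Newton step costs on a chain of computations whose layers cannot be inspected. For layers with $p$ parameters and states of dimension $d$, the answer is exactly $2d+p$ Hessian-vector products, however deep the chain. For deep networks it is exactly $3d$, however many parameters they have. Deterministic algorithms need $\Theta(p+\sqrt{dn})$ products, where $n$ is the total number of parameters. The method tolerates noise and extends to derivatives of all orders. As a result, on chains with layers of bounded size and a Lipschitz $q$th derivative, gradients alone find an $\varepsilon$-stationary point in $O(\varepsilon^{-(q+1)/q})$ calls. This rate is optimal. For $q\ge2$ it beats the lower bounds $\varepsilon^{-7/4}$ and $\varepsilon^{-5/3}$ that hold for first-order methods on general functions.

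## 1 Introduction

Deep networks and discrete-time control problems share one structure: a state passes through a sequence of layers, each with its own parameters. Software exposes such an objective through automatic differentiation, which returns a gradient or a Hessian-vector product for a constant multiple of the cost of one evaluation [3, 12]. Roulet and Harchaoui [15] analyze optimization oracles for these *chains of computations*. They reduce the Gauss-Newton step to a number of automatic differentiation calls that depends only on the output dimension. For the Newton step they open the chain and run dynamic programming on the derivatives of every layer, as do [8] and, more recently, [14].

We ask how many calls a Newton step takes when the chain stays closed. The Hessian is dense, and conjugate gradients may need a number of products proportional to the depth. We show that the optimal number is the size of the largest layer, counting its inputs, parameters and outputs. Similar savings hold for derivatives of every order, which changes the complexity of first-order optimization. On general functions, higher-order smoothness cannot bring first-order methods below $\varepsilon^{-5/3}$ calls [18, 19]. On chains the exponent tends to $1$ as the order of smoothness grows.

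In Sec. 2, we define chains and the ranks that govern their Hessians. In Sec. 3, we give the exact randomized cost of a Newton step, a noise bound at that cost, and the order of the deterministic cost. In Sec. 4, we compute higher-order derivatives from gradients and derive the optimal convergence rates. In Sec. 5, we treat deep networks and show that a nondegenerate analytic chain is determined by its gradient on one low-dimensional affine subspace. Proofs and notations are in the Appendix.

## 2 Problem formulation

### 2.1 Chains of computations

**Definition 2.1.** A *chain* of depth $\tau$ is a function of $u=(u_1;\ldots;u_\tau)\in\mathbb R^n$, with $u_t\in\mathbb R^{p_t}$ and $p_t\ge1$, of the form
$$
F(u)=\sum_{t=1}^\tau \ell_t(x_{t-1},u_t),\qquad x_t=\phi_t(x_{t-1},u_t)\in\mathbb R^{d_t},
$$
where $\ell_t$ and $\phi_t$ are $C^\infty$ and $d_0=d_\tau=0$.

The objective of [15], a loss on the output plus a decomposable regularizer, has this form: absorb the input in the first layer and the loss in $\ell_\tau$.

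A state may be larger than the neighboring layers can use. We therefore define effective dimensions and the size of the largest layer by
$$
\bar d_t=\min_{0\le s\le\tau}\Big\{d_s+\sum_{\min(s,t)<j\le\max(s,t)}p_j\Big\},\qquad
m=\max_{1\le t\le\tau}\,(\bar d_{t-1}+p_t+\bar d_t).
$$
We call the chain *uniform* if $p_t=p$ for all $t$, $d_t=d$ for $0<t<\tau$, and $\tau\ge2\lceil d/p\rceil+1$. Then $m=2d+p$.

### 2.2 Oracles

Fix a point $u$, and let $g=\nabla F(u)$ and $H=\nabla^2F(u)$. Given $\kappa>0$ with $H+\kappa I$ invertible, the regularized Newton step is
$$
v^*=-(H+\kappa I)^{-1}g .
$$
An algorithm knows the dimensions, $\kappa$ and $g$. It accesses $H$ only through products $v\mapsto Hv$, which it may choose adaptively and at random. Arithmetic is exact.

### 2.3 Ranks of the Hessian

For a symmetric matrix $H$ partitioned by layers, define
$$
r_t=\operatorname{rank}H_{>t,\le t},\qquad c_t=\operatorname{rank}H_{\ge t,\le t},\qquad
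\mu(H)=\max_{t}\,\{c_t+\max(r_{t-1},r_t)\}.
$$
Matrices with small $r_t$ are called quasiseparable [9].

**Lemma 2.2.** The Hessian of a chain satisfies $r_t\le\bar d_t$ and $\mu(H)\le m$ at every point.

## 3 Oracle complexity

### 3.1 Newton step by automatic differentiation

For a matrix $V$ with $n$ rows, $V_t$ denotes the rows that belong to layer $t$.

> **Algorithm 1** (Newton step from $k$ Hessian-vector products)
>
> 1. Draw a standard Gaussian $V\in\mathbb R^{n\times k}$ and compute $Y=HV$.
> 2. Set $W_0=0$ and $W_t=W_{t-1}+Y_t^\top V_t-V_t^\top Y_t$ for $t=1,\ldots,\tau$.
> 3. Find any $w_1,\ldots,w_\tau\in\mathbb R^k$ such that, for all $t$,
> $$(W_{t-1}+Y_t^\top V_t+\kappa^{-1}Y_t^\top Y_t)\,w_t-W_{t-1}w_{t-1}=-\kappa^{-1}Y_t^\top g_t .$$
> 4. Output $v_t=-\kappa^{-1}(g_t+Y_tw_t)$ for $t=1,\ldots,\tau$.

**Theorem 3.1.** Fix the dimensions of the chain and $\kappa>0$.

1. With $k=m$, Algorithm 1 returns $v^*$ with probability one. Besides the $m$ products, it uses $O(nm^2+\tau m^3)$ operations.
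2. For every algorithm that makes at most $m-1$ products, there is a convex quadratic chain with these dimensions on which it returns $v^*$ with probability zero.

The algorithm combines the same $k$ probes with different coefficients $w_t$ in each layer. The matrices $W_t$ test whether the coefficients of neighboring layers are compatible.

To make this precise, let $E_t^\top u=u_t$, let $\Pi_t$ be the orthogonal projection on the first $t$ layers, and set
$$
K_t=H\Pi_t-\Pi_tH,\qquad
S_t^-=\operatorname{range}(HE_t)+\operatorname{range}(K_{t-1}),\qquad
S_t^+=\operatorname{range}(HE_t)+\operatorname{range}(K_t).
$$
Then $W_t=V^\top K_tV$. We call $V$ *$\sigma$-regular for $H$* if $\|V^\top e\|\ge\sigma\|e\|$ for every $e$ in every $S_t^\pm$. The residuals
$$
\rho_t(v,w)=Y_t^\top(v_t-V_tw_t)+W_{t-1}(w_{t-1}-w_t)
$$
can be computed from $V$ and $Y$ alone.

**Lemma 3.2.** Let $H$ be symmetric.

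1. If $k\ge\mu(H)$ and $\delta\in(0,1)$, a standard Gaussian $V$ is $\sigma$-regular for $H$ with $\sigma=\delta/(2\tau k^{3/2})$, with probability at least $1-\delta$.
2. If $V$ is $\sigma$-regular, then for all $v$ and $w$,
$$\|Hv-(Y_1w_1;\ldots;Y_\tau w_\tau)\|\le\sigma^{-1}\sum_t\|\rho_t(v,w)\|.$$
3. If $V$ is $\sigma$-regular, then for every $v$ there is $w$ with $\rho_t(v,w)=0$ and $\|w_t\|\le\|v\|/\sigma$ for all $t$.

In particular, the $m$ products determine $Hv$ for every $v$.

### 3.2 Inexact products

Suppose that we only know $\tilde Y$ with $\|\tilde Y-HV\|\le\eta$. The error may depend on $V$. Let $\tilde\rho$ be the stacked residuals computed from $V$ and $\tilde Y$, fix $\nu\ge\max(1,\|V\|)$, and define
$$
\hat w(v)=\arg\min_w\ \|\tilde\rho(v,w)\|^2+\eta^2\nu^2\|w\|^2,\qquad
\hat Hv=(\tilde Y_1\hat w_1(v);\ldots;\tilde Y_\tau\hat w_\tau(v)).
$$
The map $\hat H$ is linear.

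**Proposition 3.3.** If $\eta>0$ and $V$ is $\sigma$-regular for $H$ with $\sigma\le1$, then
$$\|\hat H-H\|\le40\,\tau\nu\sigma^{-2}\eta .$$

Errors are thus amplified only polynomially in the depth, even with the minimal number of probes. The bound involves no spectral gap and no Lipschitz constant of the layers.

### 3.3 Deterministic algorithms

Randomization is necessary for a count that is independent of the depth.

**Theorem 3.4.** On uniform chains with $d\ge2$, the optimal worst-case number of products for a deterministic algorithm to compute $v^*$ is $\Theta(p+\sqrt{dn})$.

**Remarks.**

1. Classical methods for estimating Hessians from few products rely on sparsity [13], which chains lack. The closest work is the black-box compression of hierarchically semiseparable matrices by Levitt and Martinsson [11]; see also [10].
2. The Hessian of a uniform chain has hierarchical rank at most $2d$, so the method of [11] already recovers it from $O(d+p)$ products, about $6d$ for small $p$. We claim no novelty for this order of magnitude, and a variant of that method might also reach $2d+p$ in exact arithmetic. Our contributions in this section are the exact optimum, its necessity for a single Newton step, the error bound at that optimum, and the deterministic complexity.
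3. No error analysis is given in [11]. Amsel et al. [2] prove one for a variant that uses a factor $\log n$ more products; see also [17]. Their bound is a quasi-optimal approximation guarantee, a different kind of statement from Proposition 3.3.

## 4 Optimization complexity

### 4.1 Higher-order derivatives from gradients

Below, $C_q$ and $c_q$ are positive constants that depend only on $q$.

**Proposition 4.1.** Let $F$ be $C^\infty$ with $\mu(\nabla^2F)\le m$ everywhere, and let $\nabla^qF$ be $L$-Lipschitz. Fix $u$ and $\xi,\delta\in(0,1)$. From $C_qm^{q-1}$ gradients at nonadaptive random points, one can compute symmetric tensors $D_1,\ldots,D_q$ such that, with probability at least $1-\delta$,
$$\|D_j-\nabla^jF(u)\|\le\xi\qquad\text{for all } j\le q.$$
This remains true if the gradients carry errors of size inverse polynomial in $n$, $1+L$, $1/\xi$ and $1/\delta$, with a degree that depends on $q$.

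Plain finite differences need of order $n^{q-1}$ gradients for the same task.

### 4.2 Convergence rate to a stationary point

**Theorem 4.2.** Let $q\ge1$ and $N=\Delta L^{1/q}\varepsilon^{-(q+1)/q}$. Consider chains such that $\nabla^qF$ is $L$-Lipschitz and $F(0)-\inf F\le\Delta$.

1. For every $\delta>0$, a randomized algorithm that evaluates at most $C_qm^{q-1}(1+N)$ gradients returns $u$ with $\|\nabla F(u)\|\le\varepsilon$, with probability at least $1-\delta$.
2. An algorithm that does so with probability at least $1/2$ on all such chains with $d_t\le3$ and $p_t=1$ must make at least $\lfloor c_qN\rfloor$ queries. This holds even if each query returns the derivatives of all orders.

On chains with layers of bounded size, the gradient oracle is therefore as powerful as every higher-order oracle, up to a constant factor. The rate $N$ was known to be attained by methods that receive $q$ derivatives [4], and to be optimal for them on general functions [5]. Our lower bound adapts the construction of [5], whose random rotation does not preserve the chain structure.

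On general functions, first-order methods need $\Omega(\varepsilon^{-7/4})$ calls for $q=2$ and $\Omega(\varepsilon^{-5/3})$ calls for $q\ge3$. These bounds are due to Zhou [18] for deterministic methods, improving on [6], and they extend to randomized methods [19]. For deterministic methods they persist on chains.

**Proposition 4.3.** Fix $q\ge2$, $\Delta$, and Lipschitz constants for the first $q$ derivatives. On chains with $d_t\le3$ and $p_t=1$, deterministic first-order methods need $\Omega(\varepsilon^{-7/4})$ calls if $q=2$, and $\Omega(\varepsilon^{-5/3})$ calls if $q\ge3$.

Randomization thus gives a polynomial speedup on chains, for every $q\ge2$.

**Remarks.**

1. Earlier methods that replace derivatives by finite differences pay a power of the dimension $n$ [1, 7]. Theorem 4.2 pays a power of $m$, which we do not claim to be optimal.
2. For $q=2$ the power can be lowered. Adil et al. [1, Corollary 2] show, for $\varepsilon\le\Delta^{2/3}L^{1/3}$, that $T$ Hessians of accuracy $\xi$ and $\tilde O\big(\Delta L^{1/4}\varepsilon^{-7/4}(\xi+\Delta L/(T\varepsilon))^{1/2}\big)$ gradients suffice. Take $T=\lceil m^{-2/3}N\rceil$ and $\xi=\Delta L/(T\varepsilon)$. Proposition 4.1 then gives $\tilde O(m+m^{1/3}N)$ gradients in total, where their bound has $n$ in place of $m$.
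3. The upper bound uses the Lipschitz condition only within distance $(\varepsilon/8L)^{1/q}$ of the initial sublevel set.
4. Theorem 4.2 counts oracle calls, not arithmetic. Parameters shared between layers are not covered.

## 5 Application

### 5.1 Deep networks

In a deep network the parameters enter through a bi-affine map, and $p_t$ is typically large. We call a chain a *network of width $d$* if
$$
\phi_t=a_t\circ b_t,\qquad \ell_t=h_t\circ b_t+\beta_t+\tfrac\alpha2\|u_t\|^2 .
$$
Here $b_t$ is bi-affine with values in dimension at most $d$, $\beta_t$ is scalar and bi-affine, $a_t$ and $h_t$ are smooth, and $d_t\le d$. The weight decay $\alpha\ge0$ is known.

**Theorem 5.1.** On networks of width $d$, the Newton step can be computed with probability one from $3d$ products, for any depth and any $p_t$. If $\tau\ge3$ and all $p_t\ge d$, then $3d-1$ products do not suffice. Proposition 4.1 and the first part of Theorem 4.2 hold for networks with $3d$ in place of $m$.

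For a fully connected network with $s$ units per layer, trained on a batch of $B$ inputs, this gives $3Bs$ products against about $\tau s^2$ parameters. Batch normalization is allowed, since $a_t$ acts on the whole batch. The count is smaller than the number of parameters when $3B$ is smaller than about $\tau s$.

### 5.2 Identification of a chain

Lemma 3.2 has a nonlinear counterpart.

**Theorem 5.2.** Let $F$ be a chain whose Hessian at $u^0$ satisfies $r_t=d_t$ for all $t$. For almost every $V\in\mathbb R^{n\times m}$ there is a neighborhood $\mathcal U$ of $u^0$ with the following property. If $\tilde F$ is a chain with the same dimensions and
$$\nabla\tilde F(u^0+Vz)=\nabla F(u^0+Vz)\qquad\text{for all }z\in\mathbb R^m,$$
then $\tilde F-F$ is constant on $\mathcal U$. If both are analytic, it is constant on $\mathbb R^n$.

Some rank condition is needed. If $a\perp\operatorname{range}V$, the chains $0$ and $(a^\top(u-u^0))^2$ have the same gradient on the subspace.

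## A Notations

The norm $\|\cdot\|$ is the Euclidean norm, or the norm it induces on matrices and multilinear forms. Subscripts such as $\le t$ select layers. We write $\nabla\phi$ for the transposed Jacobian of a vector-valued map. The matrices $K_t$ are skew-symmetric and satisfy
$$
K_t=\begin{pmatrix}0&-H_{\le t,>t}\\ H_{>t,\le t}&0\end{pmatrix},\qquad K_0=K_\tau=0,\qquad
K_t-K_{t-1}=HE_tE_t^\top-E_tE_t^\top H. \tag{1}
$$
Since $W_0=0$, the value of $w_0$ is irrelevant, and we set it to $0$.

## B Oracle complexity proofs

### B.1 Ranks

*Proof of Lemma 2.2.* The partial gradient $\nabla_{u_{>t}}F$ depends on $u_{\le t}$ only through $x_t$. Hence $r_t\le d_t$.

Deleting block column $t$ of $H_{\ge t,\le t}$ leaves a matrix of rank $r_{t-1}$. Deleting block row $t$ leaves one of rank $r_t$. Therefore
$$\max(r_{t-1},r_t)\le c_t\le p_t+\min(r_{t-1},r_t).$$
This gives $|r_t-r_{t-1}|\le p_t$, and so $r_t\le\bar d_t$. It also gives $c_t+\max(r_{t-1},r_t)\le r_{t-1}+p_t+r_t\le m$. ∎

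### B.2 Reconstruction

*Proof of Lemma 3.2.*

**Part 1.** By (1),
$$
S_t^-=\operatorname{range}H_{<t,\ge t}\times\operatorname{range}H_{\ge t,\le t},\qquad
S_t^+=\operatorname{range}H_{\le t,\ge t}\times\operatorname{range}H_{>t,\le t}.
$$
Their dimensions are $r_{t-1}+c_t$ and $c_t+r_t$, both at most $k$. If $Q$ is an orthonormal basis of one of them, $G=V^\top Q$ is a standard Gaussian matrix with $k$ rows and at most $k$ columns.

Each column of $G$ lies within distance $a$ of the span of the others with probability at most $a$. If no column does, then $\|Gz\|\ge a\|z\|_\infty\ge a\|z\|/\sqrt k$ for all $z$. Take $a=\delta/(2\tau k)$ and a union bound over the columns and the $2\tau$ subspaces.

**Part 2.** Define
$$e_t=HE_t(v_t-V_tw_t)+K_{t-1}V(w_{t-1}-w_t)\in S_t^- .$$
Then $V^\top e_t=\rho_t(v,w)$, so $\|e_t\|\le\|\rho_t(v,w)\|/\sigma$. Summation by parts and (1) give
$$
\sum_tK_{t-1}V(w_{t-1}-w_t)=\sum_t(K_t-K_{t-1})Vw_t=\sum_t(HE_tV_t-E_tY_t)w_t .
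$$
Hence $\sum_te_t=Hv-\sum_tE_tY_tw_t$, and the claim follows.

**Part 3.** Let $Q$ be an orthonormal basis of $S_t^+$. The matrix $Q^\top V$ has a right inverse of norm at most $1/\sigma$. So there is $w_t$ with $\|w_t\|\le\|v\|/\sigma$ such that $z_t=v-Vw_t$ is orthogonal to $S_t^+$.

Since $H$ is symmetric and $K_t$ is skew, $E_t^\top Hz_t=0$ and $K_tz_t=0$. With $z_0=v$, (1) gives
$$
e_t=HE_tE_t^\top z_t+K_{t-1}(z_t-z_{t-1})=(K_t+E_tE_t^\top H)z_t-K_{t-1}z_{t-1}=0 .
$$
Thus $\rho_t(v,w)=0$ for all $t$. ∎

*Proof of Theorem 3.1, part 1.* By Lemmas 2.2 and 3.2, $V$ is almost surely $\sigma$-regular for some $\sigma>0$. Consider the system
$$\rho_t(v,w)=0,\qquad Y_tw_t+\kappa v_t=-g_t,\qquad t=1,\ldots,\tau .$$
Parts 2 and 3 of Lemma 3.2, applied to $v^*$, show that it has a solution. Part 2 shows that every solution satisfies $Hv+\kappa v=-g$. Eliminating $v$ gives step 3 of Algorithm 1.

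Forming that system takes $O(nk^2)$ operations. Its squared residual is a sum of convex quadratics in the consecutive pairs $(w_{t-1},w_t)$. Dynamic programming, with pseudo-inverses for singular blocks, minimizes it in $O(\tau k^3)$ operations. ∎

### B.3 Inexact products

*Proof of Proposition 3.3.* Let $Z=\tilde Y-Y$. The error in $W_t$ is $Z^\top\Pi_tV-V^\top\Pi_tZ$, which has norm at most $2\eta\nu$. Hence
$$\|\tilde\rho_t-\rho_t\|\le\eta\|v_t\|+3\eta\nu\|w_t\|+2\eta\nu\|w_{t-1}\|,$$
and so
$$\|\tilde\rho(v,w)-\rho(v,w)\|\le\eta\|v\|+5\eta\nu\|w\|. \tag{2}$$

Let $\|v\|=1$ and $A=\sqrt\tau\,\nu/\sigma\ge1$. The vector $w$ from part 3 of Lemma 3.2 satisfies $\nu\|w\|\le A$. By (2), it also satisfies $\|\tilde\rho(v,w)\|\le6\eta A$. The minimizer $\hat w$ therefore obeys
$$\|\tilde\rho(v,\hat w)\|^2+\eta^2\nu^2\|\hat w\|^2\le37\eta^2A^2 .$$
By (2) and the Cauchy–Schwarz inequality,
$$\|\rho(v,\hat w)\|\le\eta+\sqrt{26\cdot37}\,\eta A\le33\eta A.$$
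Part 2 of Lemma 3.2 now gives $\|Hv-(Y_t\hat w_t)_t\|\le33\tau\nu\eta/\sigma^2$. Finally,
$$\|(Z_t\hat w_t)_t\|\le\eta\|\hat w\|\le\sqrt{37}\,\eta\sqrt\tau/\sigma\le7\tau\nu\eta/\sigma^2 .$$
Adding the two bounds proves the claim. ∎

### B.4 Randomized lower bound

The next lemma uses the rotation-invariance argument familiar from [16].

**Lemma B.1.** Fix $g\in\mathbb R^m\setminus\{0\}$ and an algorithm that makes $m-1$ products with a symmetric $m\times m$ matrix $M$. For almost every $M\succ0$, it solves $Mv=g$ with probability zero.

*Proof.* By Fubini's theorem we may assume that the algorithm is deterministic and that $M$ is drawn from the Gaussian orthogonal ensemble. We may also assume that the queries are orthonormal. Let $U_i$ be the span of the first $i$ queries. By rotation invariance and induction, given the first $i$ answers, the compression of $M$ to $U_i^\perp$ is again a Gaussian orthogonal ensemble.

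We claim that $g\notin MU_i$ almost surely on the event $M\succ0$, for all $i\le m-1$. This is clear for $i=0$. Let $i\le m-2$ and let $v$ be the next query. If $g\in MU_{i+1}\setminus MU_i$, then $Mv\in MU_i+\mathbb Rg$.

The projection of $Mv$ on $U_i$ is already known. When $M\succ0$, the known subspace $MU_i$ projects bijectively onto $U_i$. So the vectors of $MU_i+\mathbb Rg$ with the known projection lie on a line. But the projection of $Mv$ on $U_i^\perp$ has a conditional density in dimension $m-i\ge2$. This proves the claim.

It follows that an output in $U_{m-1}$ is almost surely wrong. For an output $\hat v\notin U_{m-1}$, the projection of $M\hat v$ on $U_{m-1}^\perp$ has a conditional density. That output is also almost surely wrong. ∎

*Proof of Theorem 3.1, part 2.* Let $t$ attain the maximum in the definition of $m$. Let $z\in\mathbb R^m$ consist of the last $\bar d_{t-1}$ coordinates of $u_{<t}$, the coordinates of $u_t$, and the first $\bar d_t$ coordinates of $u_{>t}$. We show that every quadratic $\frac12z^\top Az+g^\top z$ is a chain with the given dimensions.

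After a layer $s<t$, the state stores the coordinates of $z$ read so far. Their number is
$$\Big(\bar d_{t-1}-\sum_{s<j<t}p_j\Big)_+\le\bar d_s .$$
After a layer $s\ge t$, the state stores, for each unread coordinate $i$, the sum of $A_{ij}z_j$ over the coordinates $j$ already read. The number of these sums is
$$\Big(\bar d_t-\sum_{t<j\le s}p_j\Big)_+\le\bar d_s .$$
Layer $t$ pays all terms of the quadratic whose coordinates have been read. Each later layer pays the terms that its coordinates complete.

At $u=0$, the Newton step solves $(A+\kappa I)v=-g$ on these coordinates. Apply Lemma B.1 to $M=A+\kappa I$ with $A\succ0$ and a fixed $g\ne0$. ∎

### B.5 Deterministic algorithms

*Proof of Theorem 3.4.*

**Upper bound.** Let $k=p\lceil\sqrt{dn}/p\rceil$. Group the layers into $J=\lceil n/k\rceil$ consecutive windows of $k$ coordinates, the last possibly shorter. By Lemma 2.2, the off-diagonal part $O_i$ of the $i$th window row of $H$ has rank at most $2d$.

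Compute $HV$, where $V$ is a stack of copies of $I_k$, truncated to $n$ rows. The leading square block $D_i$ of the $i$th window row of $HV$ equals $H_{ii}$ plus a matrix with columns in the range of $O_i$. So $D=\operatorname{diag}(D_1,\ldots,D_J)$ satisfies $\operatorname{rank}(H-D)\le2dJ$.

As $H+\kappa I$ is invertible, $D+\kappa I$ has nullity at most $2dJ$. Correcting it on its kernel gives a known invertible matrix $M$ with $\operatorname{rank}(H+\kappa I-M)\le4dJ$. The Krylov space of $M^{-1}(H+\kappa I)$ and $M^{-1}g$ then has dimension at most $4dJ+1$, and it contains $v^*$. The total number of products is at most
$$k+4dJ+1=O(p+\sqrt{dn}).$$

**Lower bound.** We use a resisting oracle, as in [5, 6], but with locally supported directions. Let $e=d-1$ and $T=\lfloor\sqrt{en}\rfloor-e$, and suppose that $T\ge1$. There is room for $\lceil(T+1)/e\rceil$ disjoint consecutive windows of $T+e$ coordinates.

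Let $\Theta=(\theta_1,\ldots,\theta_{T+1})$ have orthonormal columns, with $\theta_i$ supported in window $\lceil i/e\rceil$. Let $A=\operatorname{tridiag}(-1,2,-1)$ and
$$F(u)=\tfrac12u^\top\Theta A\Theta^\top u-\theta_1^\top u .$$
This is a chain with states of dimension $d$. The state holds the $e$ partial inner products of the current window and the last inner product of the previous window.

Consider an algorithm run at $u=0$ with queries $v_1,\ldots,v_{T-1}$ and output $v_T$. Fix $\theta_1$ in advance. On receiving $v_j$, choose $\theta_{j+1}$ in its window, orthogonal to $v_1,\ldots,v_j$ and to the earlier columns. This imposes at most $T+e-1$ constraints, so it is possible.

The product $Hv_j$ involves only $\theta_1,\ldots,\theta_{j+1}$, so all answers agree with the final $F$. By construction $\theta_{T+1}^\top v_T=0$, whereas $\theta_{T+1}^\top v^*=1/\det(A+\kappa I)\ne0$. So at least $T$ products are needed. Theorem 3.1 shows that $2d+p$ are needed as well, and $\max(T,2d+p)=\Omega(p+\sqrt{dn})$. ∎

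## C Optimization complexity proofs

### C.1 Higher-order derivatives

*Proof of Proposition 4.1.* Take $D_1=\nabla F(u)$. Fix $2\le j\le q$, and let $\mathcal D=\nabla^jF(u)$ and $k=2^{j-2}m$.

The function $\mu$ is subadditive, lower semicontinuous and invariant under nonzero scaling. For any vectors $a_l$, the matrix $\mathcal D[a_1,\ldots,a_{j-2},\cdot,\cdot]$ is a limit of finite differences, each combining $2^{j-2}$ Hessians. Therefore
$$\mu(\mathcal D[a_1,\ldots,a_{j-2},\cdot,\cdot])\le k. \tag{3}$$

Draw independent standard Gaussian matrices $V^1,\ldots,V^{j-1}\in\mathbb R^{n\times k}$, and let $\nu=\max(1,\max_l\|V^l\|)$. For $0\le i\le j-1$, let $\mathcal F_i$ be the family of vectors $\mathcal D[a_1,\ldots,a_{j-1},\cdot]$ in which $a_l$ ranges over the coordinate vectors for $l\le i$, and over the columns of $V^l$ for $l>i$. We compute these families in order.

**The first family.** Each of the $k^{j-1}$ vectors of $\mathcal F_0$ is the coefficient of $z_1\cdots z_{j-1}$ in the Taylor polynomial of degree $q-1$ of
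$$z\mapsto\nabla F\Big(u+\sum_lz_la_l\Big).$$
The remainder has norm at most $L\|\sum_lz_la_l\|^q/q!$. For $h\le1$, interpolation on the grid $\{0,h,\ldots,(q-1)h\}^{j-1}$ therefore gives this coefficient with error at most $C_qL\nu^qh$. Errors of size $\eta_0$ in the gradients add at most $C_q\eta_0h^{1-j}$. This step uses $(qk)^{j-1}$ gradients, and no others are needed.

**From $\mathcal F_{i-1}$ to $\mathcal F_i$.** Fix all the arguments $a_l$ with $l\ne i$. This leaves a symmetric matrix $M$ that is independent of $V^i$, and $\mu(M)\le k$ by (3). The columns of $MV^i$ belong to $\mathcal F_{i-1}$. The columns of all such matrices $M$ make up $\mathcal F_i$.

Suppose that the vectors of $\mathcal F_{i-1}$ are known up to $\eta$ and that $V^i$ is $\sigma$-regular for every such $M$. Proposition 3.3 then gives the vectors of $\mathcal F_i$ up to $40\tau\nu\sigma^{-2}\sqrt k\,\eta$.

**Conclusion.** Over all $i$ and $j$ there are at most $P=q^2(n+2^qm)^q$ matrices $M$. By Lemma 3.2 and a union bound, with probability at least $1-\delta/2$ all the regularity conditions hold with $\sigma=\delta/(4P\tau k^{3/2})$. By Markov's inequality, with probability at least $1-\delta/2$ every $\nu$ is polynomial in $n$, $m$ and $1/\delta$. We may assume that $m\le2n$.

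The family $\mathcal F_{j-1}$ lists all entries of $\mathcal D$. After symmetrization, the error in $\mathcal D$ is at most a known polynomial factor times $Lh+\eta_0h^{1-j}$. Choosing $h$, and then $\eta_0$, inverse polynomially small makes it at most $\xi$. Summing $(qk)^{j-1}$ over $j$ gives $C_qm^{q-1}$ gradients. ∎

### C.2 Upper bound

*Proof of Theorem 4.2, part 1.* Let $R=(\varepsilon/8L)^{1/q}$ and $T=1+\lfloor4\Delta/(\varepsilon R)\rfloor$. At the current point $u$, apply Proposition 4.1 with fresh randomness and failure probability $\delta/T$. Form
$$P(v)=\sum_{j=1}^qD_j[v,\ldots,v]/j!\,.$$
Take $\xi\le\varepsilon/(8\sum_{j=1}^qR^{j-1})$. Taylor's theorem then gives
$$\|\nabla P(v)-\nabla F(u+v)\|\le\varepsilon/4\qquad\text{for }\|v\|\le R .$$

Follow the flow $\dot v=-\nabla P(v)/\|\nabla P(v)\|$ from $0$ for time at most $R$. This needs no oracle call. If the flow meets a point with $\|\nabla P(v)\|\le\varepsilon/2$, return $u+v$, which is $\varepsilon$-stationary.

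Otherwise the endpoint satisfies $\|v\|\le R$ and $P(v)\le-\varepsilon R/2$. Then $F(u+v)\le F(u)-\varepsilon R/4$, and we continue from $u+v$. This can happen at most $T-1$ times, and $T\le1+C_qN$. ∎

### C.3 Lower bounds

*Proof of Theorem 4.2, part 2.*

**Construction.** Fix a smooth nondecreasing function $\Psi$ that equals $0$ on $(-\infty,1/2]$ and $1$ on $[1,\infty)$. Fix a smooth function $\zeta$ with values in $[0,1]$ that equals $1$ on $[0,3]$ and $0$ on $[4,\infty)$.

Split $u$ into $T$ consecutive blocks $z_j\in\mathbb R^b$, where $b=\lceil128\log(4T^2)\rceil$. Draw $\theta_j$ independently and uniformly from $\{\pm b^{-1/2}\}^b$. Set $y_0=1$ and
$$
y_j=\zeta(\|z_j\|)\,\theta_j^\top z_j\in[-4,4],\qquad
G(u)=-\sum_{j=1}^T\Psi(y_{j-1})(y_j+4).
$$
There is an absolute constant $C$ such that $\|\nabla_{z_j}G\|\le C$ for all $j$. Fix a smooth nondecreasing function $\chi$ that vanishes on $[0,2]$ and has slope $C+1$ on $[3,\infty)$. Define
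$$F(u)=G(u)+\sum_{j=1}^T\chi(\|z_j\|).$$

This is a chain with $p_t=1$ and $d_t\le3$. Its state holds $\Psi(y_{j-1})$ and the partial sums of $\theta_j^\top z_j$ and $\|z_j\|^2$. The layers are smooth because $\zeta$ and $\chi$ are constant near $0$. Also $F(0)-\inf F\le8T$.

**Smoothness.** The directional derivatives of $y_j$ and $\chi(\|z_j\|)$ of each positive order are bounded independently of $b$. To see this, restrict to the span of $\theta_j$, $z_j$ and the direction. Each block occurs in at most three terms of $F$. So, for a direction $v$ with blocks $v_j$,
$$|\nabla^{q+1}F(u)[v,\ldots,v]|\le C_q\sum_j\|v_j\|^{q+1}\le C_q\|v\|^{q+1}.$$
By polarization, $\nabla^qF$ is $\bar L_q$-Lipschitz, with $\bar L_q$ depending only on $q$.

**Large gradient.** We claim that $y_T<1$ implies $\|\nabla F(u)\|\ge\sqrt3/2$. If $\|z_j\|\ge3$ for some $j$, then $\|\nabla_{z_j}F\|\ge1$.

Otherwise, let $j$ be the first index with $y_j<1$. Then $\nabla_{z_j}F=-a\theta_j+a'z_j$, where $a\ge1$, $a'\ge0$, and $a'=0$ unless $\|z_j\|>2$. If $a'=0$ the claim is clear. If $\|z_j\|>2$, the angle between $z_j$ and $\theta_j$ is at least $60^\circ$, so the norm is at least $a\sqrt3/2$.

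**Slow progress.** Let $F_i$ be $F$ with the sum in $G$ stopped at $j=i$. It depends only on $\theta_1,\ldots,\theta_i$. If $y_j(u)<1/2$ for all $j\ge i$, then $F=F_i$ near $u$.

Take an algorithm with $T-1$ queries, and count its output as the $T$th query. Run it while answering the $i$th query $u^i$ according to $F_i$. Then $u^i$ is independent of $\theta_i,\ldots,\theta_T$. Hoeffding's inequality gives
$$\Pr(y_j(u^i)\ge1/2)\le e^{-b/128}\qquad\text{for }j\ge i .$$
With probability at least $3/4$, none of these events occurs. In that case the run coincides with the run on $F$, and the output has $y_T<1/2$. By averaging, the algorithm fails with probability at least $3/4$ for some choice of the $\theta_j$.

**Scaling.** Let $s=(2\varepsilon\bar L_q/L)^{1/q}$ and $T=\lfloor\Delta/(16\varepsilon s)\rfloor$, and use the function $2\varepsilon sF(u/s)$. Its $q$th derivative is $L$-Lipschitz and its initial gap is at most $\Delta$. Its gradient has norm greater than $\varepsilon$ wherever $y_T(u/s)<1$. ∎

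*Proof of Proposition 4.3.* A sequence is *zero-respecting* for $f$ if each of its points is supported on coordinates where some earlier gradient was nonzero. Zhou [18] proves the stated bounds for all zero-respecting sequences, on functions with the prescribed gap and Lipschitz constants. Up to scaling, these functions have the form
$$
f(y)=\sum_s\Big\{\tfrac12y_s^\top Ay_s-c\,(a^\top y_{s-1})\,y_{s,1}+\Upsilon(a^\top y_s)\Big\}.
$$
Here the $y_s$ are blocks, $A$ is tridiagonal, $\Upsilon$ is a smooth scalar function, and $a^\top y_0$ stands for $1$. Read one coordinate at a time, $f$ is a chain whose state holds the previous coordinate and the running value of $a^\top y_s$.

Given a deterministic method with $T$ queries, including its output, replace the $i$th scalar coordinate of $y$ by $\theta_i^\top z_i$. Here $z_i\in\mathbb R^{T+1}$ and $\|\theta_i\|=1$. This adds one state coordinate, and it preserves the gap, the Lipschitz constants and the gradient norms.

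Fix $\theta_i$ at the first query where $\partial_if\ne0$, orthogonal to the $i$th block of that query and of all earlier ones. At the end, choose each remaining $\theta_i$ orthogonal to the $i$th block of all queries. The answers are consistent, and the induced sequence of points $y$ is zero-respecting. The bounds of [18] therefore apply. ∎

## D Application proofs

### D.1 Deep networks

*Proof of Theorem 5.1.* The weight decay is known and can be subtracted from every answer, so we take $\alpha=0$ and adjust $\kappa$.

Let $\omega_t=b_t(x_{t-1},u_t)$. Since $b_t$ and $\beta_t$ are affine in $u_t$, the partial gradient $\nabla_{u_{\ge t}}F$ is a function of $(x_{t-1},\omega_t,u_{>t})$. Hence $c_t\le2d$. As $r_t\le d$, we get $\mu(H)\le3d$. The proofs of the upper bounds use only the bound on $\mu$, so they apply.

For the lower bound, use $d$ parameters in each of the first three layers. Let $A$ be a symmetric $3d\times3d$ matrix whose block $A_{32}$ is invertible, and let $Q=A_{32}^{-\top}A_{22}A_{32}^{-1}$. Take $a_1$ and $a_2$ to be the identity, and
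$$
\begin{aligned}
b_1&=u_1, & h_1(\omega)&=\tfrac12\omega^\top(A_{11}-A_{31}^\top QA_{31})\omega, & \beta_1&=g_1^\top u_1,\\
b_2&=A_{31}x_1+A_{32}u_2, & h_2(\omega)&=\tfrac12\omega^\top Q\omega, & \beta_2&=g_2^\top u_2+x_1^\top(A_{12}-A_{31}^\top QA_{32})u_2,\\
b_3&=u_3, & h_3(\omega)&=\tfrac12\omega^\top A_{33}\omega, & \beta_3&=g_3^\top u_3+x_2^\top u_3 .
\end{aligned}
$$
The objective equals $\frac12u^\top Au+g^\top u$. Almost every $A$ is realized in this way, so Lemma B.1 applies in dimension $3d$. ∎

### D.2 Identification

*Proof of Theorem 5.2.*

**States and adjoints.** Write $F=F_t^-(u_{\le t})+F_t^+(x_t,u_{>t})$, where $F_t^+$ collects the costs after layer $t$. Let $\lambda_t=\nabla_xF_t^+$ be the adjoint state. With all maps evaluated at $(x_{t-1},u_t)$, back-propagation reads
$$
x_t=\phi_t,\qquad
\lambda_{t-1}=\nabla_x\ell_t+\nabla_x\phi_t\,\lambda_t,\qquad
\nabla_{u_t}F=\nabla_u\ell_t+\nabla_u\phi_t\,\lambda_t. \tag{4}
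$$
All three quantities are functions of $\Gamma_t=(x_{t-1},u_t,\lambda_t)$.

Split the variables as $(u_{\le t},u_{>t})$. The Jacobians of $x_t$ and $\lambda_t$ then have the form $X_t=(X,\,0)$ and $\Lambda_t=(PX,\,M)$, where $P=\nabla^2_{xx}F_t^+$ is symmetric. Moreover $H_{>t,\le t}=M^\top X$. By (1),
$$K_t=\Lambda_t^\top X_t-X_t^\top\Lambda_t. \tag{5}$$
This is the classical symplectic form on perturbations of the state and its adjoint.

**Submersions.** At $u^0$, the condition $r_t=d_t$ forces $X$ and $M$ to have full row rank. By block triangularity, both $\Gamma_t$ and $(x_t,\lambda_t)$ are submersions there. Since $r_t=d_t$ implies $\bar d_t=d_t$, their targets have dimensions
$$d_{t-1}+p_t+d_t\le m\qquad\text{and}\qquad 2d_t\le m .$$
For almost every $V$, the maps $z\mapsto\Gamma_t(u^0+Vz)$ and $\pi_t(z)=(x_t,\lambda_t)(u^0+Vz)$ are therefore submersions at $0$.

**The fibers can be read from the gradient.** By (5),
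$$W_t(z)=V^\top K_t(u^0+Vz)V=D\pi_t(z)^\top J\,D\pi_t(z),$$
where $J$ is invertible of size $2d_t$. So $W_t(z)$ has rank $2d_t$ for $z$ near $0$.

The matrix $W_t(z)$ is computed from $V$ and the Jacobian of $z\mapsto\nabla F(u^0+Vz)$. It is thus the same for $\tilde F$. Let $\tilde\pi_t$ be the map corresponding to $\pi_t$ for $\tilde F$. Its Jacobian has $2d_t$ rows, so it must also have full rank, and
$$\ker D\tilde\pi_t=\ker W_t=\ker D\pi_t$$
near $0$. Choose a neighborhood $Z_t$ of $0$ on which $\pi_t$ is a submersion with connected fibers. On $Z=\bigcap_tZ_t$, equal values of $\pi_t$ then imply equal values of $\tilde\pi_t$.

**Gluing.** Submersions are open maps. So there is a ball $\mathcal U$ around $u^0$ such that, for each $u\in\mathcal U$ and each $t$, some $w_t\in Z$ satisfies
$$\Gamma_t(u^0+Vw_t)=\Gamma_t(u).$$
By (4), the pair $(x_t,\lambda_t)$ is determined both by $\Gamma_t$ and by $\Gamma_{t+1}$. Hence $\pi_t(w_t)=\pi_t(w_{t+1})$, and so $\tilde\pi_t(w_t)=\tilde\pi_t(w_{t+1})$. Call this common value $(\tilde x_t,\tilde\lambda_t)$.

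The $t$th block of $u^0+Vw_t$ is $u_t$. At that point, the recursions (4) for $\tilde F$ link $(\tilde x_{t-1},\tilde\lambda_{t-1})$ and $(\tilde x_t,\tilde\lambda_t)$ through $u_t$. This holds for every $t$, so these pairs are the states and adjoints of $\tilde F$ at $u$. Therefore
$$
\nabla_{u_t}\tilde F(u)=\nabla_{u_t}\tilde F(u^0+Vw_t)=\nabla_{u_t}F(u^0+Vw_t)=\nabla_{u_t}F(u).
$$
Thus $\tilde F-F$ is constant on $\mathcal U$. The analytic case follows from the identity theorem. ∎
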